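\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Limit distribution of the stereological maximum likelihood estimator of particle sizes for generic convex polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
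\maketitle

\begin{abstract}
Convex particles of known shape and random size are cut by a plane, and the areas of $n$ section profiles are recorded. Van der Jagt, Jongbloed and Vittorietti proposed a nonparametric maximum likelihood estimator for this model and studied its consistency. We show that it converges pointwise at rate $n^{-1/4}$ and we identify its limit distribution. The result holds for almost every convex polyhedron, for the regular tetrahedron, and for almost every linear image of a smooth body of positive curvature. The sizes are assumed to lie in a compact interval of $(0,\infty)$, with a H\"older density that is positive inside the interval and vanishes at most polynomially at its ends. The limit is obtained at almost every point of this interval. The rate is caused by square root cusps in the density of the section area. The limit is the solution of a system of obstacle problems driven by Brownian motions. When there are several cusps, this system can couple the estimation errors at sizes that are far apart.
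\end{abstract}

\section{Introduction}
The grains of a metal are usually studied on a polished plane section, and their spatial sizes have to be inferred from the profiles seen there. For spherical particles this is Wicksell's corpuscle problem \cite{Wicksell}. Real grains have facets, and van der Jagt, Jongbloed and Vittorietti \cite{JJV} replaced the sphere by an arbitrary known convex body $K$. They wrote an observed area as a product of a shape factor and an independent size factor, defined a maximum likelihood estimator (MLE) of the length-biased size distribution, and proved its consistency under a bounded variation condition. This leaves two questions that matter in any application: how large is the error of the estimator, and how is it distributed?

For spheres, isotonic estimators are asymptotically normal at rate $\sqrt{\log n/n}$, see \cite{GJ95,Gili}. The sieve used in \cite{JJV} goes back to \cite{Jongbloed}, and inversion formulas for general shapes are studied in \cite{Kiselak}. On a logarithmic scale the model is a deconvolution problem, with a kernel determined by $K$. Pointwise limit theory for the MLE in such mixture models starts with \cite{GW}. It has been developed for kernels with special structure, such as those behind convex and $k$-monotone densities \cite{GJW,BW}. For recent global rates under Laplace noise we refer to \cite{Xiong}. Closest to the difficulty met here is the study of uniform deconvolution by Groeneboom and Jongbloed \cite{GJ25}. They found that the two jumps of that kernel bring the errors at distant points into the local likelihood equations at leading order, and they left the limit as a conjecture. We are not aware of a published rate or limit distribution for the estimator of \cite{JJV} for any polyhedron.

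This paper has two main results. Theorem \ref{thm_shapes} is geometric. It shows that for almost every polyhedron, for the regular tetrahedron, and for almost every linear image of a smooth positively curved body, the strongest singularities of the section area density are square root cusps. Theorem \ref{thm_main} shows that for such shapes $n^{1/4}$ times the error of the MLE converges in distribution, to a limit that has a density. We assume no lower bound on the modulus of the characteristic function of the kernel. With several cusps its leading term is an almost periodic sum, in which cancellation can occur. The errors at sizes related by ratios of cusp locations then interact, and the limit is described by a system of equations indexed by all those sizes. With a single cusp the limit is an explicit multiple of one fixed random variable.

Theorem \ref{thm_main} has three restrictions. The size density must be supported on a compact interval and be regular there in the sense of Assumption \ref{ass_size}. A Lebesgue null set of sizes is excluded. Finally, the shape must satisfy the cusp condition of Definition \ref{def_cusp}, and we make no claim for the cube or the regular dodecahedron.

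The proof treats the likelihood equations as an obstacle problem and improves a bound on the error from one scale to the next. This strategy is modelled on large-scale regularity theory in homogenization \cite{AL}. The interaction between distant sizes is controlled by exponential weights, an idea due to Combes and Thomas \cite{CT}.

Section \ref{sec_prelim} contains the model and the assumptions. The limit problem and the limit theorem are stated in section \ref{sec_main}, and the cusp condition is verified in section \ref{sec_shapes}. We linearize the likelihood equations in section \ref{sec_linear} and prove a stability result for the linearized problem in section \ref{sec_stability}. Section \ref{sec_proof} completes the proof of the limit theorem, and section \ref{sec_conclusion} lists some open questions. Two technical proofs are given in the appendix.

\section{Preliminaries}\label{sec_prelim}
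Let $K\subset\RR^3$ be a convex body. Write $A(\theta,s)$ for the area of its intersection with the plane $\{x:\langle x,\theta\rangle=s\}$, where $\theta\in S^2$, and put $m(\theta)=\max_sA(\theta,s)$ and $a_{\max}=\max_\theta m(\theta)$. An isotropic uniformly random plane is drawn from the normalized measure $\dd\theta\,\dd s$ on the planes that hit $K$. We denote the area of the resulting section by $Z$ and its distribution function by $G_K$.

A particle of size $\Lambda\sim H$ is a rotated and translated copy of $\Lambda K$. The length-biased size distribution is given by $\dd H^b(\lambda)=\lambda\,\dd H(\lambda)/\EE(\Lambda)$. In the model of \cite{JJV} the observed areas are $n$ independent copies of $Z\Lambda_b^2$, where $\Lambda_b\sim H^b$ is independent of $Z$. Let $Y_1,\dots,Y_n$ be the logarithms of their square roots, with distribution $P$ and empirical distribution $\PP_n$. Set $F(x)=H^b(e^x)$ and $p=F'$, and let $k$ be the density of $\frac12\log Z$. Then $P$ has density $f=k*p$.

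\begin{assumption}\label{ass_size}
The reference particle is scaled so that $a_{\max}>1$. The distribution $H$ has a density $h$ that vanishes outside an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. On this interval $h$ is H\"older continuous and $h(\lambda)\ge c\min(\lambda-\lambda_-,\lambda_+-\lambda)^C$.
\end{assumption}

Here and below $c$ and $C$ are positive constants that may change from line to line. We write
\[I=(\log\lambda_-,\log\lambda_+),\qquad a_*=\tfrac12\log a_{\max}>0,\qquad y_+=\log\lambda_++a_*.\]
Fourier transforms are defined by $\widehat k(\xi)=\int e^{-i\xi y}k(y)\dd y$. Thus $\widehat k(\xi)=\EE(Z^{-i\xi/2})$ is a Mellin transform of the section area.

\begin{definition}[Cusp condition]\label{def_cusp}
The body $K$ satisfies the cusp condition if the density $k$ exists and is a sum $k_0+k_1+\dots+k_q$ of real functions with the following properties.
\begin{enumerate}
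\item The function $k_0$ is smooth. On some left half-line, $k(y)\le Ce^{cy}$ and $|k^{(l)}|\le C_lk$ for all $l$.
\item The functions $k_1,\dots,k_q$ have compact support. There are distinct numbers $a_j\le a_*$, coefficients $c_j\in\CC$ that are not all zero, and $\alpha>0$, such that for all $\xi>0$ and $l\ge0$
\[\widehat k_j(\xi)=e^{-ia_j\xi}\big(c_j\xi^{-3/2}+r_j(\xi)\big),\qquad|r_j^{(l)}(\xi)|\le C_l\,\xi^{-3/2-\alpha-l}.\]
\end{enumerate}
We call $a_j$ a cusp if $c_j\neq0$.
\end{definition}

The term $c_j\xi^{-3/2}$ corresponds to one-sided multiples of $|y-a_j|^{1/2}$ in $k$. Dilating $K$ only shifts $k$, so it does not affect the condition. We decrease $\alpha$ so that $\alpha\le1/2$ and $p$ is $\alpha$-H\"older on $I$.

We collect some consequences. A dyadic decomposition and integration by parts show that if $\nu>-1$ and $|b^{(l)}(\xi)|\le C_l\xi^{\nu-l}$ for all $l$, then
\begin{equation}
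\Big|\int_0^\infty b(\xi)e^{-\xi w}\dd\xi\Big|\le C|w|^{-\nu-1},\qquad\Re w>0.\label{eq_symbol}
\end{equation}
Hence $k$ is continuous, it is smooth away from the $a_j$, and $|k^{(l)}(a_j+t)|\le C_l|t|^{1/2-l}$ for $l\ge1$ and small $t$. In particular $k'$ is integrable, and
\begin{equation}
\int_y^{y+r}|k'|+\|k'(\cdot+r)-k'\|_1\le Cr^{1/2}\qquad(y\in\RR,\ r>0).\label{eq_kprime}
\end{equation}

By Brunn's theorem, the conditional distribution function of $\sqrt Z$ given the direction $\theta$ is convex on $[0,\sqrt{m(\theta)})$, see \cite{JJV2}. For almost every $\theta$ it vanishes only at zero. Therefore $k>0$ on $(-\infty,a_*)$. Next, shrink a largest section by the factor $1-t$ towards an interior point of $K$. A neighbourhood of radius $ct$ of the shrunken section lies in $K$, so $\PP(Z\ge(1-Ct)a_{\max})\ge ct^3$. It follows that $f$ is bounded, Lipschitz and positive on $(-\infty,y_+)$, and that $f(y)\ge c(y_+-y)^C$ just below $y_+$. On a left half-line we have $ck\le f\le Ck$ and $|f'|\le Cf$.

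Let $\hat F_n$ maximize $\int\log(k*\dd G)\,\dd\PP_n$ over all distribution functions $G$ supported on $\{Y_1,\dots,Y_n\}$. Any measurable choice of maximizer is allowed. The MLE of \cite{JJV} is $\hat H_n^b(\lambda)=\hat F_n(\log\lambda)$, and their estimator of $H$ with truncation parameter $t_0$ is
\[\hat H_n(\lambda;t_0)=\int_{t_0}^\lambda x^{-1}\dd\hat H_n^b(x)\Big/\int_{t_0}^\infty x^{-1}\dd\hat H_n^b(x).\]
Put $\hat f_n=k*\dd\hat F_n$ and
\[V_n=\hat F_n-F,\qquad U_n(x)=1-\int\frac{k(y-x)}{\hat f_n(y)}\dd\PP_n(y).\]
Differentiating the likelihood with respect to the masses gives the likelihood equations
\begin{equation}
U_n\ge0\ \text{ at all observations},\qquad U_n=0\ \text{ at all atoms of }\hat F_n.\label{eq_kkt}
\end{equation}

\section{The limit problem and the limit theorem}\label{sec_main}
Let $\Gamma$ be the additive group generated by the differences $a_j-a_{j'}$, and let $|\gamma|_\Gamma$ be the least number of such differences with sum $\gamma$. At most $(2N+1)^q$ elements have $|\gamma|_\Gamma\le N$.

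\begin{definition}[Nonresonant point]
A point $x_0\in I$ is nonresonant if, for some $\tau>0$ and $c>0$, we have $\dist(x_0+\gamma,\partial I)\ge c(1+|\gamma|_\Gamma)^{-\tau}$ for all $\gamma\in\Gamma$.
\end{definition}

By the Borel--Cantelli lemma almost every point of $I$ is nonresonant. Given a centre $x_0\in I$, let $\cX=(x_0+\Gamma)\cap I$. For $x\in\cX$ and $z\in\CC$ we put
\[|x|_0=|x-x_0|_\Gamma,\qquad w(x,z)=(1+|z|)\exp\big(\sqrt{|x|_0}\big).\]
Two log-sizes $x,x'\in I$ interact if they produce a cusp at the same observed area. The strength of the interaction is given by the Hermitian matrix
\[J_{xx'}=\sum_{j,j':\ x+a_j=x'+a_{j'}}\frac{\bar c_jc_{j'}}{f(x+a_j)}.\]

Throughout, $z$ is a point of the upper half-plane and $\eta=\Im z$. For $s\ge0$ and a function or measure $g$ on $\RR$, define
\[e_\eta^s(t)=\int_0^\infty\xi^se^{-\xi(\eta+it)}\dd\xi=\frac{s!}{(\eta+it)^{s+1}},\qquad g^{[s]}(z)=\int e_\eta^s(t-\Re z)\,g(\dd t).\]
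These transforms are holomorphic, and $\frac{\dd}{\dd z}g^{[s]}=ig^{[s+1]}=(\dd g)^{[s]}$. We write $\cP g$ for the Poisson integral of $g$. It equals $\pi^{-1}\Re g^{[0]}$ for real $g$ whenever $g^{[0]}$ converges. For $y\in\cX+\{a_1,\dots,a_q\}$ let $W_y$ be independent two-sided Brownian motions, and set
\[\cN_x=\sum_{j=1}^q\bar c_j\,f(x+a_j)^{-1/2}\,(\dd W_{x+a_j})^{[3/2]}.\]

\begin{definition}[Limit problem]\label{def_limit}
A solution of the limit problem is a family $(V_x,U_x)_{x\in\cX}$ of real functions on $\RR$ such that, for every $x\in\cX$:
\begin{enumerate}
\item The function $p(x)t+V_x(t)$ is nondecreasing and right-continuous. The function $U_x$ is continuous and nonnegative, and it vanishes on the support of $\nu_x(\dd t)=p(x)\dd t+\dd V_x(t)$.
\item On the upper half-plane, $i\sum_{x'}J_{xx'}V_{x'}^{[1]}=U_x^{[3]}+\cN_x$.
\item We have $\cP V_x(i\eta)\to0$ as $\eta\to\infty$.
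\end{enumerate}
We also require that $(|V_x(t)|+U_x(t))\,w(x,t)^{-\sigma}$ is bounded on $\cX\times\RR$ for every $\sigma>0$.
\end{definition}

The first condition is the local form of (\ref{eq_kkt}). The second says, in a weak sense, that $U$ is a threefold integral of $J\,\dd V$ minus noise. The third fixes an additive constant in $V_x$.

\begin{theorem}[Limit distribution of the MLE]\label{thm_main}
Suppose that $K$ satisfies the cusp condition and that Assumption \ref{ass_size} holds. Let $x_0=\log\lambda\in I$ be nonresonant.
\begin{enumerate}
\item Almost surely the limit problem has exactly one solution. The distribution of $V_{x_0}(0)$ has a Lebesgue density.
\item The finite-dimensional distributions of $n^{1/4}V_n(x+n^{-1/4}t)$, with $x\in\cX$ and $t\in\RR$, converge to those of $V_x(t)$. For every fixed $t_0\in(0,\lambda_-)$,
\[n^{1/4}\big(\hat H_n^b(\lambda)-H^b(\lambda)\big)\xrightarrow{d}V_{x_0}(0),\qquad n^{1/4}\big(\hat H_n(\lambda;t_0)-H(\lambda)\big)\xrightarrow{d}\frac{\EE(\Lambda)}{\lambda}V_{x_0}(0).\]
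\item If $a_j$ is the only cusp, then
\[V_{x_0}(0)\overset{d}{=}\left(\frac{p(x_0)^2f(x_0+a_j)}{|c_j|^2}\right)^{1/4}\mathbb V,\]
where the distribution of $\mathbb V$ does not depend on $K$, $H$ or $\lambda$.
\end{enumerate}
\end{theorem}

The rate is known and the limit distribution is continuous. Under the assumptions of the theorem, subsampling \cite[Theorem 2.1]{PR} therefore gives asymptotically valid confidence intervals for $H^b(\lambda)$ and $H(\lambda)$. The next result shows that the interaction between sizes persists in the limit.

\begin{proposition}[Dependence between distant sizes]\label{prop_dep}
In the setting of Theorem \ref{thm_main}, suppose there are at least two cusps, and let $\Delta$ be the distance between the outermost ones. If $x_0+\Delta\in I$ or $x_0-\Delta\in I$, then the processes $V_{x_0}$ and $V_x$ are dependent for some $x\in\cX\setminus\{x_0\}$.
\end{proposition}

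Both results are proved in section \ref{sec_proof}.

\section{Shapes that satisfy the cusp condition}\label{sec_shapes}

\begin{theorem}[Square root cusps]\label{thm_shapes}
The following bodies satisfy the cusp condition.
\begin{enumerate}
\item The body $gK$, for almost every $3\times3$ matrix $g$, if $K$ is a convex polyhedron without three parallel edges. In particular, for every $N\ge4$, the convex hull of almost every $N$-tuple of points.
\item The body $gK$, for almost every $g$, if $K$ has a smooth boundary of positive Gauss curvature.
\item The regular tetrahedron. It has only one cusp $a_j$. For this cusp $e^{a_j}$ is half the edge length, and $|c_j|=2\pi^{3/2}/\arccos(-1/3)$.
\end{enumerate}
\end{theorem}

For polyhedra the condition reduces to a statement about the mean square
\[E_T=T^{-1}\int_T^{2T}\xi^3\,|\EE(Z^{-i\xi/2})|^2\,\dd\xi.\]

\begin{lemma}\label{lem_criterion}
Let $K$ be a convex polyhedron with $\liminf_{T\to\infty}E_T<\infty$. Then all requirements of Definition \ref{def_cusp} hold, except that the $c_j$ may all be zero.
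\end{lemma}

\begin{proof}
The function $A$ is semialgebraic, so $G_K$ is a parameter integral of a semialgebraic function. Such an integral is a finite sum of products of globally subanalytic functions and their logarithms, see \cite{CLR} and \cite[Theorem 1.3]{CM}. Hence $G_K$ is analytic outside a finite set. On each side of an exceptional point $a$ it is a polynomial in $\log|\cdot-a|$ whose coefficients are convergent Puiseux series. At $a=0$ the leading term has a positive exponent, and termwise differentiation gives the tail bounds of Definition \ref{def_cusp}.

Split the distribution of $\frac12\log Z$ by a smooth partition of unity that isolates its exceptional points $a_j$. The Fourier transform of the piece at $a_j$ is $e^{-ia_j\xi}$ times a function with an asymptotic expansion in terms $\xi^{-r}\log^l\xi$, where $r$ runs through a discrete set \cite[Chapter IV]{Wong}. The expansion may be differentiated, since this amounts to multiplying the piece by $-i(y-a_j)$. The Fourier transform of the smooth piece decays rapidly. Let $\xi^{-r}\log^l\xi$ be the largest term that occurs for some $j$, if there is any. As the $a_j$ are distinct, $E_T$ is of the exact order $T^{3-2r}\log^{2l}T$. So either $r>3/2$, or $r=3/2$ and $l=0$.
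\end{proof}

We also need a uniform version of Brunn's theorem. Suppose that the vertices of a polyhedron have distinct heights in direction $\theta$. Then $A(\theta,\cdot)$ is continuously differentiable, and it is quadratic between these heights.

\begin{lemma}\label{lem_concave}
If the convex polyhedron $K$ has no three parallel edges, then $-\partial_s^2\log A(\theta,s)\ge c>0$ for all planes that hit $K$ and avoid its vertices.
\end{lemma}

\begin{proof}
Let $\varphi$ be the support function of the section, regarded as a function on the unit circle of $\theta^\perp$. Locally it is affine in $s$, with derivative $\dot\varphi$. With $\mathsf b(u,v)=\int_0^{2\pi}(u'v'-uv)$ we have $A=-\frac12\mathsf b(\varphi,\varphi)$. The function $v=\dot\varphi-(\partial_sA/2A)\varphi$ satisfies $\mathsf b(v,\varphi)=0$, and
\begin{equation}
-\partial_s^2\log A=\frac{(\partial_sA)^2}{2A^2}+\frac{\mathsf b(v,v)}{A}.\label{eq_logA}
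\end{equation}
Let $v_0,\varphi_0$ be the mean values of $v,\varphi$, and let $v_2,\varphi_2$ be the sums of their Fourier modes of order at least two. On such modes $\mathsf b$ is positive definite. We have $2\pi v_0\varphi_0=\mathsf b(v_2,\varphi_2)$ and $\mathsf b(\varphi_2,\varphi_2)=2\pi\varphi_0^2-2A$. The Cauchy--Schwarz inequality gives
\[2\pi v_0^2\le\Big(1-\frac{A}{\pi\varphi_0^2}\Big)\mathsf b(v_2,v_2).\]
Hence $\mathsf b(v,v)=\mathsf b(v_2,v_2)-2\pi v_0^2\ge cA\|v_0+v_2\|_\infty^2$. Since $\varphi$ is bounded, (\ref{eq_logA}) is at least $c\inf_{x\perp\theta}\|\dot\varphi-\langle x,\cdot\rangle\|_\infty^2$.

If the plane cuts a facet with outer unit normal $u=\nu\sin\phi+\theta\cos\phi$, where $\nu\perp\theta$ is the outer normal of the corresponding side, then $\dot\varphi(\nu)=-\cot\phi$. So $|\dot\varphi(\nu)-\langle x,\nu\rangle|\ge|\langle u,\theta+x\rangle|$, and $|\theta+x|\ge1$. The normals of the facets that are cut span $\RR^3$, since otherwise the three or more edges that are cut would all be parallel. There are only finitely many sets of facets, so the infimum is bounded away from zero.
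\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_shapes}]
\emph{Part 1.} Let $Q(\theta)=|g^{-\mathsf T}\theta|^2$. It suffices to treat almost every positive definite form $Q$ in a compact set $\mathcal Q$. Up to constant factors, $g$ multiplies section areas by $Q(\theta)^{1/2}$ and the measure $\dd\theta\,\dd s$ by $Q(\theta)^{-2}$. Up to a dilation of $gK$ and a normalizing constant, the characteristic function of $\frac12\log Z$ for $gK$ is therefore
\[\widehat k_Q(\xi)=\mathcal T_\xi[\mathcal I(\cdot,\xi)](Q),\qquad\mathcal T_\xi[u](Q)=\int Q(\theta)^{-2-i\xi/4}u(\theta)\,\dd\theta,\qquad\mathcal I(\theta,\xi)=\int_{A>0}A(\theta,s)^{-i\xi/2}\dd s.\]
Here $\theta$ and $-\theta$ are identified.

Let $\delta$ be the distance between two directions $\theta$ and $\theta'$. As a function of $Q$, the phase $\log Q(\theta)-\log Q(\theta')$ has derivatives $O(\delta)$. Its gradient $\theta\theta^{\mathsf T}/Q(\theta)-\theta'\theta'^{\mathsf T}/Q(\theta')$ has norm at least $c\delta$. Insert a smooth cutoff in $Q$ and integrate by parts. The kernel of $\mathcal T_\xi^*\mathcal T_\xi$ is then $O((1+\xi\delta)^{-3})$, and Schur's test gives, as in \cite[Chapter IX]{Stein},
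\begin{equation}
\|\mathcal T_\xi[u]\|_{L^2(\mathcal Q)}\le C\xi^{-1}\|u\|_2.\label{eq_TT}
\end{equation}

Lemma \ref{lem_concave} and van der Corput's lemma give $|\mathcal I|\le C\xi^{-1/2}$ for almost every $\theta$. By (\ref{eq_TT}) and Fatou's lemma, the hypothesis of Lemma \ref{lem_criterion} holds for almost every $Q$. For these $Q$ we have $\xi^{3/2}\widehat k_Q(\xi)=\sum_jc_je^{-ia_j\xi}+o(1)$. It remains to find a nonzero coefficient.

Stationary phase on either side of the maximum of $A(\theta,\cdot)$ gives, for almost every $\theta$,
\[\xi^{1/2}\mathcal I(\theta,\xi)=e^{i\pi/4}\beta(\theta)m(\theta)^{-i\xi/2}+o(1),\]
where $\beta$ is positive, bounded and semialgebraic. The functions $m$ and $\beta$ are smooth on an open set $O$ whose complement is semialgebraic of dimension at most one. We claim that for almost every $Q$ the phase $\phi_Q=\frac14\log Q+\frac12\log m$ has three properties.

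First, its critical points in $O$ are nondegenerate. This follows from Sard's theorem, because $Q\mapsto\nabla_\theta\phi_Q(\theta)$ is a submersion. Second, their critical values are distinct. Indeed, along a smooth branch of critical points the critical value has gradient $\theta\theta^{\mathsf T}/4Q(\theta)$ in $Q$, and this gradient determines $\theta$.

Third, the minimum of $\phi_Q$ is attained in $O$. By a theorem of Meyer \cite{Meyer}, for every convex body in $\RR^3$ the function $m$ is the radial function of a convex body. So $1/m$ extends to a norm $\mathsf n$. At a minimum point $\theta$, a multiple of $\sqrt Q$ touches $\mathsf n$ from above. Then $\mathsf n$ is differentiable at $\theta$, and $\nabla Q(\theta)$ is parallel to $\nabla\mathsf n(\theta)$. For fixed $\theta$ this confines $Q$ to a subspace of dimension four. The union of these subspaces over $\theta\notin O$ has dimension at most five, so it is a null set.

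Let $\psi_r$ be smooth nonnegative functions with compact support in $O$ that increase to $1$ on $O$. Put
\[S_r(Q,\xi)=\xi\,\mathcal T_\xi[e^{i\pi/4}\psi_r\beta m^{-i\xi/2}](Q).\]
By (\ref{eq_TT}) and dominated convergence,
\[\limsup_{\xi\to\infty}\int_{\mathcal Q}|\xi^{3/2}\widehat k_Q(\xi)-S_r(Q,\xi)|^2\dd Q\le C\|1-\psi_r\|_2^2.\]
By stationary phase, $S_r(Q,\cdot)$ is a finite exponential sum plus $o(1)$. A critical point $\theta$ contributes the frequency $\phi_Q(\theta)$, with coefficient $\psi_r(\theta)$ times a nonzero number. Average over $\xi\in[T,2T]$ and apply Fatou's lemma. The sum of the squared differences between the coefficients of the two exponential sums then has integral at most $C\|1-\psi_r\|_2^2$. Along a subsequence of $r$ it tends to zero for almost every $Q$. So every critical value of $\phi_Q$ in $O$ is a cusp, and there is at least one.

The convex hull of almost every $N$-tuple has no parallel edges. The statement about $N$-tuples follows by Fubini's theorem, because invertible linear maps preserve null sets and $0<\liminf E_T<\infty$ is a measurable condition.

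\emph{Part 2.} Now $\partial_s^2\varphi<0$. This adds a strictly positive term to the right side of (\ref{eq_logA}), whose other terms are nonnegative. So $m$ is smooth. By Sard's theorem as above, for almost every $g$ the section area of $gK$ has only nondegenerate critical points in the three-dimensional space of planes.

By the Morse lemma, the area is smooth up to the tangent planes and has a nonzero derivative in $s$ there. Hence there are finitely many critical points, and the density of $Z$ is smooth and positive on an interval $[0,z_0]$. This gives the tail bounds. Stationary phase \cite[Chapter VIII]{Stein} gives the second requirement of Definition \ref{def_cusp}. At $a_*$ all contributing critical points are maxima, so their coefficients do not cancel.

\emph{Part 3.} Take the vertices $(\pm1,\pm1,\pm1)$ with an even number of minus signs. By symmetry it suffices to consider the planes $ax_1+bx_2+x_3=s$ with $|a|,|b|<1$. Put $r=(1+a^2+b^2)^{1/2}$. These planes carry the measure $r^{-4}\dd a\,\dd b\,\dd s$, and they make up one third of the total mass $6\sqrt2\arccos(-1/3)$.

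The section area is $2ru$, where
\[u=1-\frac{(s+ab)^2}{(1-a^2)(1-b^2)}\]
if the section is a quadrilateral. In particular $m=2r$, as found in \cite{MM}. If $a+b>0$, the triangles near the top vertex have
\[u=\frac{(1+a+b-s)^2}{2(a+b)(1+a)(1+b)},\qquad0<u<u_0=1-\frac{(1-a)(1-b)}{(1+a)(1+b)}.\]
The other triangles follow by symmetry.

In $\int u^{-i\xi/2}\dd s$, replace the second formula by the first one, continued to its zero. The error is
\[\frac{(1+a)(1+b)}2\int_0^{u_0}u^{-i\xi/2}\Big(\sqrt{\frac{u_0}u}-\sqrt{\frac{1-u_0}{1-u}}\Big)\dd u.\]
The bracket vanishes at $u_0$. Integrating by parts once or twice bounds the error by $C\min\{\xi^{-1},\xi^{-2}(1-u_0)^{-1}\}$, and the integral of this bound over $(a,b)$ is $O(\xi^{-7/4})$. What remains is $2^{-i\xi/2}$ times the product of
\[\int_{-1}^1(1-v^2)^{-i\xi/2}\dd v\sim e^{i\pi/4}\sqrt{\frac{2\pi}\xi}\qquad\text{and}\qquad\iint r^{-4-i\xi/2}\sqrt{(1-a^2)(1-b^2)}\,\dd a\,\dd b\sim\frac{4\pi}{i\xi}.\]
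For the second relation use polar coordinates and integrate by parts in $\log r$. The amplitude is absolutely continuous, has compact support, and equals $2\pi$ at $\log r=0$. Thus $\widehat k(\xi)\sim c_j2^{-i\xi/2}\xi^{-3/2}$ with the stated value of $|c_j|$, and Lemma \ref{lem_criterion} applies.
\end{proof}

\begin{remark}
For the regular tetrahedron, $m$ has three nondegenerate minima, at which $m$ and $\beta$ are smooth. By the proof of part 1, almost every tetrahedron close to the regular one has at least three cusps. So the situation of Proposition \ref{prop_dep} already occurs for tetrahedra.
\end{remark}

\section{Linearization of the likelihood equations}\label{sec_linear}
From now on the assumptions of Theorem \ref{thm_main} are in force. We first show that $J$ is positive definite even if $\sum_jc_je^{-ia_j\xi}$ has zeros. The reason is that $I$ is bounded.

Label the largest cusp $a_1$. Let $v$ be a function supported in a fixed bounded interval, and put $\tilde v=\sum_jc_jv(\cdot-a_j)$. Then $c_1v(x)=\tilde v(x+a_1)-\sum_{j\neq1}c_jv(x+a_1-a_j)$. This recursion moves to the right, so it leaves the interval after a bounded number of steps. Therefore
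\begin{equation}
\|v\|_2\le C\Big\|\sum_jc_jv(\cdot-a_j)\Big\|_2,\label{eq_triangular}
\end{equation}
both for Lebesgue measure and for counting measure.

\begin{lemma}\label{lem_J}
There is $\vartheta>0$ with the following property. For any centre $x_0\in I$ and $N\ge1$, let $\langle v,v'\rangle_N=\sum_{|x|_0<N}e^{-\vartheta|x|_0}v_x\overline{v'_x}$, with norm $\|\cdot\|_N$, and let $J_N$ be the restriction of $J$ to $\{x\in\cX:|x|_0<N\}$. Then, with constants independent of $x_0$ and $N$,
\[\Re\langle J_Nv,v\rangle_N\ge c\|v\|_N^2,\qquad\|v\|_N\le C\|Jv\|_N+Ce^{-\vartheta N/4}\max_{|x|_0=N}|v_x|.\]
\end{lemma}

\begin{proof}
For $\vartheta=0$, with $v$ extended by zero, the quadratic form equals $\sum_yf(y)^{-1}|\sum_jc_jv(y-a_j)|^2$. So the first inequality follows from (\ref{eq_triangular}).

The off-diagonal entries of $J$ are bounded. Indeed, if $y=x+a_j=x'+a_{j'}$ with $j\neq j'$, then $y$ stays away from $y_+$. Each row has at most $q^2$ nonzero entries, and they satisfy $|x-x'|_\Gamma\le1$. Conjugation with $e^{-\vartheta|x|_0/2}$ therefore changes $J_N$ by $O(\vartheta)$ in operator norm. This proves the first inequality for small $\vartheta$. The second follows because $J_Nv$ and $Jv$ differ only where $|x|_0=N-1$, through off-diagonal entries.
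\end{proof}

We use the notation
\[\ell_n=n^{-1/4},\qquad\epsilon_n=n^{-2/7},\qquad\varrho=(\log n)^{-2\tau-1},\qquad N_n=\lceil\log^2n\rceil,\]
where $\tau$ is the nonresonance exponent of the point in Theorem \ref{thm_main}. We write $a\prec b$ if $|a|\le C(\log n)^Cb$, uniformly in all variables. Put
\[u_n=\hat f_n-f,\qquad\Xi_n=\PP_n-P,\qquad\dd\rho_n=\dd y-\frac{\dd\PP_n}{\hat f_n}.\]
Then $U_n(x)=\int k(y-x)\dd\rho_n(y)$, and $\dd\rho_n=(u_n\dd y-\dd\Xi_n)/\hat f_n$ wherever $\hat f_n>0$. The next lemma says that smooth functionals of the error are much smaller than $\ell_n$. Its proof is in Appendix \ref{app}.

\begin{lemma}[Global bounds]\label{lem_global}
With probability tending to one, the following statements hold.
\begin{enumerate}
\item $\int\phi\,\dd V_n\prec\epsilon_n\|\phi\|_{C^2}$ for all $\phi$. For fixed $s<t$, also $\int_s^te^{-x}V_n(x)\dd x\prec\epsilon_n$.
\item $V_n\prec\epsilon_n^{1/3}$ and $u_n\prec\epsilon_n^{1/3}$ on $\RR$. At distance at least $\varrho$ from $I$ we have $V_n\prec\epsilon_n$.
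\item $\int\psi\,\dd\rho_n\prec\epsilon_n$ whenever $\psi$ vanishes on $[y_+-\varrho,\infty)$ and the supremum and the variation of $\psi/f$ on unit intervals are $\prec1$.
\item $\Xi_n(E)\prec\sqrt{|E|/n}+1/n$ for all intervals $E$. Every point of $I$ is within distance $\prec1/n$ of an observation.
\end{enumerate}
\end{lemma}

We work on this event and take $n$ large. To stay away from the ends of $I$, define for $d\ge1$
\[\cG_d=\{x\in I:\ \dist(x+\gamma,\partial I)\ge10d\varrho\ \text{ whenever }|\gamma|_\Gamma\le dN_n\}.\]
If $x\in\cG_{d+1}$ and $|\gamma|_\Gamma\le N_n$, then the interval of radius $10\varrho$ around $x+\gamma$ either lies in $\cG_d$ or has distance at least $\varrho$ from $I$. On $\cG_1$ we have $1/p\prec1$ and $1/f(\cdot+a_j)\prec1$. For fixed $d$ and large $n$, the point $x_0$ of Theorem \ref{thm_main} lies in $\cG_d$.

For $\ell_n\le M\le\epsilon_n^{1/3}$, consider the statement
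\[\mathrm P(M,d):\qquad V_n\prec M\quad\text{and}\quad U_n\prec M^3\quad\text{on }\cG_d.\]
By parts 2 and 3 of Lemma \ref{lem_global}, $\mathrm P(\epsilon_n^{1/3},1)$ holds.

Fix a smooth even function $\zeta:\RR\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. We use the localized transforms
\[\tilde e_\eta^s(t)=\zeta(t/\varrho)e_\eta^s(t),\qquad[g]_\eta^s(x)=\int\tilde e_\eta^s(y-x)\,g(\dd y).\]
Convolution with $k$ lowers the index $s$ by $3/2$, in the following sense. The proof is in Appendix \ref{app}.

\begin{lemma}\label{lem_kernel}
For $s\in\{3/2,3\}$ and $0<\eta\le\varrho$,
\[k*\tilde e_\eta^s=\sum_{j=1}^q\big(\bar c_j\tilde e_\eta^{s-3/2}+\omega_j^s\big)(\cdot-a_j)+\omega_0^s.\]
For $j\ge1$ the function $\omega_j^s$ is supported in $[-\varrho,\varrho]$ and satisfies $(\omega_j^s)^{(l)}(t)\prec(\eta+|t|)^{1/2-s+\alpha-l}$ for $l=0,1$. Moreover $\int\omega_j^3\prec1$ and $\int\tilde e_\eta^{3/2}\prec1$. The function $\omega_0^s$ vanishes on $[a_*+\varrho,\infty)$. It and its first two derivatives are $\prec1$ on $\RR$, and $\prec k$ on a fixed left half-line.
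\end{lemma}

\begin{lemma}[Linearization]\label{lem_linear}
Assume $\mathrm P(M,d)$, and put $b(\eta)=M\eta^{-1}+n^{-1/2}\eta^{-2}+n^{-1}\eta^{-5/2}$. For $x\in\cG_{d+1}$ and $0<\eta\le\varrho$,
\[\sum_{x'\in I}J_{xx'}[\dd V_n]_\eta^0(x')-[U_n]_\eta^3(x)-\sum_j\frac{\bar c_j}{f(x+a_j)}[\Xi_n]_\eta^{3/2}(x+a_j)\prec(n^{-1/28}+\eta^\alpha)\,b(\eta).\]
\end{lemma}

\begin{proof}
Put $y_j=x+a_j$. Within $10\varrho$ of each point $y_j-a_{j'}$ we have $V_n\prec M$. For $y$ within $\varrho$ of $y_j$, split $u_n(y)=\int k(y-t)\dd V_n(t)$ with cutoffs of radius $8\varrho$ around these points. For the pieces near them, integrate by parts and use (\ref{eq_kprime}). For the remaining piece and its derivative in $y$, use part 1 of Lemma \ref{lem_global}. This gives
\begin{equation}
u_n(y_j+t)\prec M,\qquad u_n(y_j+t)-u_n(y_j)\prec M|t|^{1/2}\qquad(|t|\le\varrho).\label{eq_holder_u}
\end{equation}
On the same interval $1/\hat f_n\prec1$. So the function $\delta_j(t)=1/\hat f_n(y_j+t)-1/f(y_j)$ satisfies
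\begin{equation}
\delta_j(t)\prec M+|t|,\qquad\delta_j(t)-\delta_j(0)\prec M|t|^{1/2}+|t|.\label{eq_delta}
\end{equation}
By (\ref{eq_kprime}), its variation on $[-r,r]$ is $\prec r^{1/2}$.

We have $[U_n]_\eta^3(x)=\int(k*\tilde e_\eta^3)(y-x)\,\dd\rho_n(y)$, and we apply Lemma \ref{lem_kernel}. By part 3 of Lemma \ref{lem_global}, the term $\omega_0^3$ contributes $\prec\epsilon_n$. The $j$-th term contributes
\[\frac{\bar c_j}{f(y_j)}\Big([u_n]_\eta^{3/2}(y_j)-[\Xi_n]_\eta^{3/2}(y_j)\Big)+\int\phi_j(y-y_j)\big(u_n(y)\dd y-\dd\Xi_n(y)\big),\]
where $\phi_j=\bar c_j\tilde e_\eta^{3/2}\delta_j+\omega_j^3/\hat f_n(y_j+\cdot)$.

Consider the integral of $\phi_j$ against $u_n$. We subtract from $u_n\delta_j$ and from $u_n/\hat f_n$ their values at $y_j$. This costs $\prec M$, because $\tilde e_\eta^{3/2}$ and $\omega_j^3$ have integrals $\prec1$. By (\ref{eq_holder_u}) and (\ref{eq_delta}), the rest is
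\[\prec\int(\eta+|t|)^{-5/2}\big(M^2|t|^{1/2}+M|t|+M|t|^{1/2}(\eta+|t|)^\alpha\big)\dd t\prec(M+\eta^\alpha)M\eta^{-1}.\]

Consider next the integral against $\Xi_n$. The variation of $\phi_j$ on $\{r\le\eta+|t|\le2r\}$ is $\prec r^{-5/2}(M+r^\alpha)$. Integrate by parts, use part 4 of Lemma \ref{lem_global}, and sum over $r=2^l\eta$. The result is $\prec(M+\eta^\alpha)b(\eta)$.

Finally, $[u_n]_\eta^{3/2}(y_j)=\int\overline{(k*\tilde e_\eta^{3/2})(y_j-t)}\,\dd V_n(t)$. By Lemma \ref{lem_kernel} its main term is $\sum_{j'}c_{j'}[\dd V_n]_\eta^0(y_j-a_{j'})$. The terms $\omega_{j'}^{3/2}$ contribute $\prec M\eta^{\alpha-1}$ after integration by parts, and $\omega_0^{3/2}$ contributes $\prec\epsilon_n$. If $y_j-a_{j'}\notin I$, then $[\dd V_n]_\eta^0(y_j-a_{j'})\prec\epsilon_n/\eta$. Since $M+\epsilon_n/M\le2n^{-1/28}$, the lemma follows.
\end{proof}

We now rescale. Put $\kappa=\alpha/300$.

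\begin{definition}[Approximate solution]\label{def_approx}
Let $\varepsilon=n^{-\kappa}$. An approximate solution with centre $x_0\in I$ consists of real functions $V_x,U_x$ on $\RR$ and functions $\cN_x$ on the upper half-plane, for $|x|_0\le N_n$, such that for some $\Omega\in[n^{1/20},n]$:
\begin{enumerate}
\item On $[-\Omega,\Omega]$ we have $\dd V_x=\nu_x-p_x(t)\dd t$, where $V_x$ is right-continuous, $\nu_x\ge0$ and $|p_x-p(x)|\le\varepsilon$. The function $U_x$ is continuous and vanishes on the support of $\nu_x$. It is nonnegative on an $\varepsilon$-dense subset of $[-\Omega,\Omega]$.
\item $\big|i(JV^{[1]})_x-U_x^{[3]}-\cN_x\big|(z)\le\varepsilon(\eta^{-1}+\eta^{-5/2})$ for $|x|_0<N_n$ and $|z|\le2\Omega$.
\item $|\cP V_{x_0}(i\Omega)|\le\varepsilon$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem_rescale}
Assume $\mathrm P(M,d)$. For every centre in $\cG_{d+2}$ and every scale $\ell$ with $\max(\ell_n,Mn^{-\kappa})\le\ell\le M$, the following rescaled MLE is an approximate solution:
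\begin{gather*}
V_x(t)=\ell^{-1}\zeta(\ell t/\varrho)V_n(x+\ell t),\qquad U_x(t)=\ell^{-3}\zeta(\ell t/\varrho)U_n(x+\ell t),\\
\cN_x=\sum_j\frac{\bar c_j}{f(x+a_j)}\Big(\ell^{-5/2}\zeta(\ell t/\varrho)\,\Xi_n(x+a_j+\ell\,\dd t)\Big)^{[3/2]}.
\end{gather*}
Moreover $\cN_x(z)\prec(\ell_n/\ell)^2(\eta^{-2}+\eta^{-5/2})$ for $|z|\le2\Omega$.
\end{lemma}

\begin{proof}
Let $\eta_1=n^{-1/100}$ and $\Omega=\eta_1/\ell$. The first condition follows from (\ref{eq_kkt}), from part 4 of Lemma \ref{lem_global}, and from the H\"older continuity of $p$. The bound on $\cN_x$ follows from part 4 by integration by parts.

For the second condition, apply Lemma \ref{lem_linear} at the point $x+\ell\Re z$ and height $\ell\eta$. Moving the centres of the cutoffs back by $\ell\Re z$ costs $\prec M\le2\eta_1b(\ell\eta)$. Moving the arguments of $f$ back by the same amount costs $\prec\eta_1b(\ell\eta)$. The total error is $\prec n^{-3\kappa}b(\ell\eta)$, and $b(\ell\eta)\le2n^\kappa(\eta^{-1}+\eta^{-5/2})$.

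For the third condition, apply part 1 of Lemma \ref{lem_global} to a primitive of the cut-off Poisson kernel at height $\eta_1$. This gives $\cP V_{x_0}(i\Omega)\prec\ell^{-1}\epsilon_n\eta_1^{-2}\le n^{1/50-1/28}$.
\end{proof}

\section{Stability of the linearized problem}\label{sec_stability}
This section is deterministic. Let $\sigma_0>0$ be a small absolute constant, chosen in the proof below. We say that an approximate or exact solution has \emph{size at most} $B$ if
\[|V_x(t)|,\ |U_x(t)|,\ J_{xx},\ \frac1{p(x)}\ \le\ Bw(x,t)^{\sigma_0},\qquad|\cN_x(z)|\le Bw(x,z)^{\sigma_0}(\eta^{-2}+\eta^{-5/2}).\]
For an approximate solution the last bound is required only for $|z|\le2\Omega$.

\begin{lemma}[Stability]\label{lem_stable}
There is $R_0$ such that the following holds for approximate solutions of size at most $R^{\sigma_0}$ whenever $R_0\le R\le n^{\kappa/20}$. It also holds for exact solutions of that size, for all $R\ge R_0$.
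\begin{enumerate}
\item We have $|\cP V_{x_0}(iR)|\le R^{-1/2}$. For $|x|_0\le\log^2R$, the function $U_x$ is $\frac12$-H\"older on $[-R^{25},R^{25}]$ with constant at most $R$.
\item Let $(V,U,\cN)$ and $(V^*,U^*,\cN^*)$ be two such solutions with the same centre. Suppose that $|\cN_x-\cN_x^*|(z)\le R^{-3}$ for $|x|_0\le\log^2R$, $|z|\le R^{25}$ and $\eta\ge R^{-6}$. Then $|U_{x_0}(0)-U_{x_0}^*(0)|\le R^{-1/5}$, and
\[V_{x_0}^*(-R^{-1/4})-R^{-1/5}\le V_{x_0}(0)\le V_{x_0}^*(R^{-1/4})+R^{-1/5}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=R^{25}$, $\delta=R^{-6}$, $N=\lceil\log^2R\rceil$ and $B=R^{30\sigma_0}$. For $|x|_0\le N+1$ and $|z|\le2T$ we have $R^{\sigma_0}w(x,z)^{\sigma_0}\le B$. We take $R_0$ so large that $B$ exceeds $\log R$ and all multiplicative constants. The exponent in $B^C$ is always an absolute constant. Note that $\varepsilon\le R^{-20}$. For exact solutions, read $\varepsilon=0$ and let $\Omega$ and $N_n$ tend to infinity.

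\emph{Step 1: proof of part 1.} For $\eta\le1$ and $|z|\le2T$, the equation gives $|U_x^{[3]}|\le CB^2\eta^{-5/2}$. At height $1$ we have $|U_x^{[1]}|,|U_x^{[2]}|\le CB$. Integrating twice in $\eta$ gives $|\nabla\cP U_x|\le CB^2\eta^{-1/2}$. By the Hardy--Littlewood criterion, $U_x$ is $\frac12$-H\"older on $[-T,T]$ with constant $B^3$. In particular $U_x\ge-R^{-3}$ there.

For $R\le\eta\le\Omega$, apply Lemma \ref{lem_J} with radius $N_n$ to $v=V^{[1]}(i\eta)$. Together with the equation it gives
\[|V_{x_0}^{[1]}(i\eta)|\le CB\eta^{\sigma_0-2}+C\varepsilon\eta^{-1}.\]
Integrating from $\Omega$ down to $R$ gives $|\cP V_{x_0}(iR)|\le R^{-1/2}$.

\emph{Step 2: an energy inequality.} For $|x|_0\le N$ put
\[D_x=\zeta(\cdot/T)(V_x-V_x^*),\qquad L_x=\zeta(\cdot/T)(U_x-U_x^*),\qquad\Psi=\pi^{-1}D^{[0]},\qquad\Phi=\pi^{-1}L^{[0]},\]
and let $g=J_N^{-1}\Phi$. We drop the index $N$ from norms and inner products. For $|z|\le T/4$ the truncation changes the equations by at most $B^C/T$. Subtract the two equations and use Lemma \ref{lem_J}. This gives
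\begin{equation}
\|\Psi'(z)-ig'''(z)\|\le CR^{-3}\qquad(|z|\le T/4,\ \eta\ge\delta).\label{eq_psi}
\end{equation}
For all $z$ with $\eta\ge\delta$ we also have the direct bounds
\[\|\Phi\|+\|g\|\le B^C,\qquad\|\Psi'\|\le B^C\eta^{-1},\qquad\|g'''\|\le B^C\eta^{-3}.\]

Let $\chi(t)=(1-it/R)^{-1}$ and $\omega=|\chi|^2=(1+t^2/R^2)^{-1}$. On $[-T/2,T/2]$ the support conditions give
\[L_x\,(\nu_x-\nu_x^*)=-U_x\nu_x^*-U_x^*\nu_x\le R^{-3}(\nu_x+\nu_x^*).\]
On unit intervals in $[-T,T]$, the measures $\nu_x$, $\nu_x^*$ and $|\dd D_x|$ have mass at most $CB$. Hence $\int\omega L_x\,\dd D_x\le B^CR^{-2}$.

Let $\cP_\delta$ denote convolution with the Poisson kernel at height $\delta$. The H\"older bound gives
\[|\cP_\delta(\omega\cP_\delta L_x)-\omega L_x|\le B^C\delta^{1/2}\omega.\]
So, with $\Phi$ and $\Psi$ evaluated at $t+i\delta$, we have $\int\omega\Re\Phi_x\Re\Psi_x'\,\dd t\le B^CR^{-2}$. We replace $\Psi'$ by $ig'''$, using (\ref{eq_psi}) for $|t|\le T/5$ and the direct bounds for the other $t$. The result is
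\[\sum_xe^{-\vartheta|x|_0}\int\omega\,\Re\Phi_x\,\Re(ig_x''')\,\dd t\le B^CR^{-2}.\]
Now use $2\Re a\Re b=\Re(a\bar b)+\Re(ab)$. The function $\Phi_xg_x'''$ is bounded and holomorphic above the line $\eta=\delta$, and $\omega/(\pi R)$ is a Poisson kernel. So $\int\omega\Phi_xg_x'''\dd t=\pi R\,(\Phi_xg_x''')(iR+i\delta)$, and the weighted sum of these terms is at most $B^CR^{-2}$ in modulus. We conclude that
\begin{equation}
\Re\int\langle\chi J_Ng,\ i\chi g'''\rangle\,\dd t\le B^CR^{-2}.\label{eq_energy}
\end{equation}

\emph{Step 3: coercivity.} Let $G(t)=\chi(t)g(t+i\delta)$. It belongs to the Hardy space of the upper half-plane, so $\widehat G$ is supported on $[0,\infty)$. Also $\|G\|_{L^2}^2\le B^CR$. Since $1/\chi$ is linear,
\[i\chi g'''=iG'''+3R^{-1}\chi G''.\]
Put $E=\int_0^\infty\xi^3\|\widehat G(\xi)\|^2\dd\xi$. By Plancherel's theorem and Lemma \ref{lem_J}, the first term contributes at least $cE$ to (\ref{eq_energy}). After an integration by parts, the contribution of the second term is at most
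\[B^C\big(R^{-1}\|G'\|_{L^2}^2+R^{-3}\|G\|_{L^2}^2\big)\]
in modulus. By H\"older's inequality, $\|G'\|_{L^2}^2\le C\|G\|_{L^2}^{2/3}E^{2/3}$. Therefore $E\le B^C(R^{-2}+R^{-2/3}E^{2/3})$, which implies
\[E\le B^CR^{-2}.\]

\emph{Step 4: pointwise bounds.} The Cauchy--Schwarz inequality gives $\|G^{(l)}(z)\|\le C\sqrt E\,\eta^{1-l}$ for $l=2,3$. With (\ref{eq_psi}) we obtain
\[|\Psi_{x_0}'(z)|+|\Phi_{x_0}'''(z)|\le B^CR^{-1}\eta^{-2}\qquad(|\Re z|\le R,\ 2\delta\le\eta\le R).\]
By Step 1, $|\Re\Psi_{x_0}(iR)|\le3R^{-1/2}$. Integrating first horizontally and then vertically, we find
\[|\cP D_{x_0}(t+iR^{-1/2})|\le B^CR^{-1/2}\qquad(|t|\le1).\]
Take $t=\frac12R^{-1/4}$. The Poisson kernel then has mass at most $CR^{-1/4}$ outside $[0,R^{-1/4}]$. On this interval monotonicity gives
\[V_{x_0}-V_{x_0}^*\ge V_{x_0}(0)-V_{x_0}^*(R^{-1/4})-CR^{-1/4}.\]
Hence $V_{x_0}(0)\le V_{x_0}^*(R^{-1/4})+B^CR^{-1/4}$. The lower bound is symmetric.

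At height $R$ we have $|\Phi_{x_0}'|\le B^CR^{-1}$ and $|\Phi_{x_0}''|\le B^CR^{-2}$. Integrating twice shows that $|\Phi_{x_0}'|\le B^CR^{-1}$ down to height $2\delta$. So $L_{x_0}$ varies by at most $B^CR^{-1}$ on $[0,5B^2]$. Since $p(x_0)\ge1/B$ and $|V_{x_0}|\le B$, this interval meets the support of $\nu_{x_0}$, where $L_{x_0}\le R^{-3}$. It also meets the support of $\nu_{x_0}^*$, where $L_{x_0}\ge-R^{-3}$. Thus $|L_{x_0}(0)|\le B^CR^{-1}$. Finally, choose $\sigma_0$ so small that $B^C\le R^{1/20}$.
\end{proof}

\section{Proof of the limit theorem}\label{sec_proof}
We use Lemma \ref{lem_stable} three times: to reach the rate up to a factor $n^\epsilon$, to remove that factor, and to prove uniqueness. In the first two applications the second solution is $V^*=U^*=\cN^*=0$.

\begin{lemma}\label{lem_rate}
For every $\epsilon>0$ there is $d$ such that, with probability tending to one, $|V_n|\le n^\epsilon\ell_n$ and $|U_n|\le(n^\epsilon\ell_n)^3$ on $\cG_d$.
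\end{lemma}

\begin{proof}
Suppose that $\mathrm P(M,d)$ holds with $M\ge n^{\epsilon/2}\ell_n$, and put $R=\min\{n^{\kappa/20},(M/\ell_n)^{1/10}\}$. Rescale the MLE with $\ell=M$ at any centre in $\cG_{d+2}$. Its size is $\prec1$, and its noise is $\prec R^{-5}$ for $\eta\ge R^{-6}$. Comparison with the zero solution gives $|V_n|\le MR^{-1/5}$ and $|U_n|\le M^3R^{-1/5}$ at the centre. So $\mathrm P(MR^{-1/15},d+2)$ holds.

Each step gains a fixed power of $n$. Starting from $\mathrm P(\epsilon_n^{1/3},1)$, we reach $M\le n^{\epsilon/2}\ell_n$ after a bounded number of steps.
\end{proof}

From here on $x_0$ is the nonresonant point of Theorem \ref{thm_main}.

\begin{lemma}[Tightness]\label{lem_tight}
For every $\sigma>0$, the random variables
\[B_n=\sup\frac{\max\{|V_n(x+\ell_nt)|,\ |U_n(x+\ell_nt)|^{1/3}\}}{\ell_n\,w(x,t)^\sigma}\]
are bounded in probability. The supremum is over $x\in\cX$ with $|x|_0\le2N_n$, and over $|\ell_nt|\le2\varrho$.
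\end{lemma}

\begin{proof}
We may assume $\sigma\le\sigma_0/100$. For $y=x+a_j$ let $W_{n,y}(t)=\ell_n^{-5/2}\int_y^{y+\ell_nt}\dd\Xi_n$. By the maximal form of Bernstein's inequality, its oscillation on an interval of length $r\ge1$ exceeds $v\sqrt r$ with probability at most $Ce^{-cv}$. Take a union bound over $x$, $j$ and integers $t,r$. This gives random variables $B_n'$, bounded in probability, such that
\begin{equation}
\sup_{|s-t|\le r}|W_{n,y}(s)-W_{n,y}(t)|\le B_n'\sqrt r\,\big(r\,w(x,t)\big)^{\sigma/8}\qquad(r\ge1,\ t\in\RR).\label{eq_noise}
\end{equation}
By nonresonance, $1/p$ and $1/f(\cdot+a_j)$ are bounded by a polynomial in $|x|_0$ within distance $\varrho$ of the points $x$ under consideration.

Suppose that $B_n\ge2$. Choose $(x,t)$ at which the ratio is at least $B_n/2$, and write its numerator as $L\ell_n$. By Lemma \ref{lem_rate} with $\epsilon=\sigma\kappa$,
\[\tfrac12B_nw(x,t)^\sigma\le L\le n^{\sigma\kappa}.\]
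So $w(x,t)\le n^\kappa$, and in particular $|x|_0\le N_n$ and $|\ell_nt|\le\varrho$. Rescale the MLE at the centre $x+\ell_nt$ with $\ell=L\ell_n$. Lemma \ref{lem_rescale} applies with $M=n^{\sigma\kappa}\ell_n$.

Let $w'$ be the weight function in the new coordinates. At corresponding points, the old weight is at most $w(x,t)Lw'$. Since $w(x,t)^\sigma\le L$, the definition of $B_n$ bounds the new functions and coefficients by $C(Lw')^{3\sigma}$. Integration by parts and (\ref{eq_noise}) bound the new noise by
\[CB_n'\big(w(x,t)Lw'\big)^{\sigma/2}L^{-2}(\eta^{-2}+\eta^{-5/2})\le CB_n'L^{-5/4}(w')^{\sigma_0}(\eta^{-2}+\eta^{-5/2}).\]
If $L\ge C(1+B_n')^4$ with $C$ large, then Lemma \ref{lem_stable} applies with $R=L^{1/20}$ and the zero solution. It shows that both rescaled functions have modulus less than $1$ at the centre. This contradicts the choice of $L$. Hence $B_n\le2L\le2C(1+B_n')^4$.
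\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
\emph{Uniqueness.} The Brownian motions satisfy a bound of the form (\ref{eq_noise}) almost surely. Then every solution has finite size, also after moving the centre to any point of $\cX$ and shifting $t$. Apply part 2 of Lemma \ref{lem_stable} to two solutions and let $R\to\infty$. By right-continuity they coincide.

\emph{Existence and convergence.} Rescale the MLE with $\ell=\ell_n$. By Lemma \ref{lem_tight} and (\ref{eq_noise}), its size is bounded in probability, for each fixed centre in $\cX$. The rescaled functions $V_x$ are tight in $L^1_{\mathrm{loc}}$, by Helly's theorem. The rescaled $U_x$ are tight for locally uniform convergence, by part 1 of Lemma \ref{lem_stable}. The local empirical processes $W_{n,y}$ converge jointly to $\sqrt{f(y)}\,W_y$.

Take a subsequence along which all of these converge in distribution, jointly with $B_n$ and $B_n'$ for a sequence of exponents $\sigma\to0$. Pass to an almost surely convergent representation. The limit satisfies the growth condition of Definition \ref{def_limit}. It satisfies the first condition because $\nu_x$ converges vaguely and $U_x$ converges locally uniformly. It satisfies the second by dominated convergence, and the third by part 1 of Lemma \ref{lem_stable}.

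So a solution exists almost surely. By uniqueness, its conditional distribution given the noise is a point mass that does not depend on the subsequence. Hence the whole sequence converges. Uniqueness also shows that the solution is stationary in $t$. As $V_x$ has only countably many jumps, any fixed $t$ is almost surely a continuity point. By monotonicity, the finite-dimensional distributions converge.

For the truncated estimator we use parts 1 and 2 of Lemma \ref{lem_global}. The denominator of $\hat H_n(\lambda;t_0)$ differs from $1/\EE(\Lambda)$ by $\prec\epsilon_n$. By integration by parts, the error in the numerator differs from $V_n(x_0)/\lambda$ by $\prec\epsilon_n$. This proves part 2.

\emph{The limit has a density.} We omit the index $x_0$ and first show that $U(0)>0$ almost surely. As a function of $\log\eta$, the process $\mathsf G(\eta)=\eta^2\cN(i\eta)$ is centred, Gaussian and stationary. Its covariance is a positive multiple of $\eta^2\eta'^2/(\eta+\eta')^4$, so it is ergodic. As $\eta\to0$, the equation gives $U^{[3]}(i\eta)=-\eta^{-2}\mathsf G(\eta)+O(\eta^{-1})$.

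Let $\phi(\eta)=\cP U(i\eta)$, so that $\phi'''(\eta)=-\pi^{-1}\Re U^{[3]}(i\eta)$. By the ergodic theorem,
\[\phi'(\eta)=\frac1\pi\int_\eta^1\frac{r-\eta}{r^2}\Re\mathsf G(r)\,\dd r+O(1)=o(\log(1/\eta)).\]
If $U(0)=0$, this gives $\phi(\delta)/\delta=o(\log(1/\delta))$. On the other hand, $U\ge0$ implies
\[\frac{3\pi\phi(\delta)}\delta=\int_\delta^\infty\!\!\int\frac{6\eta\,U(t)}{(\eta^2+t^2)^2}\dd t\,\dd\eta\ge\int_\delta^1\eta|U^{[3]}(i\eta)|\dd\eta\sim\EE|\mathsf G(1)|\log(1/\delta).\]
So $U(0)>0$ almost surely. By stationarity, almost every $t$ lies in an open interval on which $V$ is linear with slope $-p(x_0)$. For a Lebesgue null set $E$ we get
\[\PP(V(0)\in E)=\EE\int_0^1\mathbf 1\{V(t)\in E\}\,\dd t=0.\]

\emph{A single cusp.} In this case $J$ is diagonal. The equation at $x_0$ reads $i\varsigma^2V^{[1]}=U^{[3]}+\cN$, where $\varsigma^2=|c_j|^2/f(x_0+a_j)$. By Cauchy's theorem $\EE[\cN(z)\cN(z')]=0$. So the distribution of $\cN$ does not depend on the argument of $c_j$, and it equals that of $\varsigma(\dd W)^{[3/2]}$.

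Put $r=(\varsigma p(x_0))^{-1/2}$. By Brownian scaling, the functions $V(rt)/(p(x_0)r)$ and $U(rt)/(\varsigma r)$ solve the problem with one index, slope one and equation $iV^{[1]}=U^{[3]}+(\dd W)^{[3/2]}$. This problem contains no parameters. Let $\mathbb V$ be the value at zero of the first component of its solution. Then $V_{x_0}(0)\overset d=p(x_0)r\,\mathbb V$, which is part 3.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_dep}]
The complex Gaussian vector $\eta^2\cN(i\eta)$ has covariance matrix $cJ$, and its distribution does not depend on $\eta$. So $J_N^{-1}\eta^2\cN(i\eta)$ has covariance $cJ_N^{-1}$, which is bounded uniformly in $N$. By Lemma \ref{lem_J} these vectors converge coordinatewise in $L^2$ as $N\to\infty$. The limit $\mathsf Z$ satisfies $J\mathsf Z=\eta^2\cN(i\eta)$, and its covariance matrix $\Sigma$ satisfies $J\Sigma=c\,\mathrm{Id}$.

We have $J(i\eta^2V^{[1]}(i\eta)-\mathsf Z)=\eta^2U^{[3]}(i\eta)$. By the growth condition, the right side tends to zero in the weighted norm as $\eta\to\infty$. Lemma \ref{lem_J} then shows that $i\eta^2V^{[1]}(i\eta)$ converges in distribution to $\mathsf Z$.

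Suppose that $V_{x_0}$ were independent of each $V_x$ with $x\neq x_0$. Then $\Sigma_{xx_0}=0$ for all these $x$, and $J\Sigma=c\,\mathrm{Id}$ would give $J_{xx_0}=0$. But for $x=x_0\pm\Delta$ in $I$, the sum defining $J_{xx_0}$ has exactly one nonzero term.
\end{proof}

\section{Concluding remarks}\label{sec_conclusion}
Under Assumption \ref{ass_size}, and at almost every size in the support, we have found the rate and the limit distribution of the estimator of \cite{JJV} for all shapes that satisfy the cusp condition. These include almost every polyhedron. In the tetrahedron simulations of \cite[Table 3]{JJV}, increasing $n$ from $1000$ to $10000$ multiplies the mean error of $\hat H_n^b$ by $0.54$ and $0.59$, while $10^{-1/4}\approx0.56$. This agreement is only suggestive, because those simulations use supremum errors and unbounded sizes.

We have not treated size distributions with unbounded support, resonant sizes, or the data-driven truncation parameter of \cite{JJV}. Shapes whose area density has a jump, such as the cube, need an additional argument. The natural local scale is then $n^{-1/3}$, and the bound of Lemma \ref{lem_global} is no longer negligible on that scale.

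\appendix
\section{Appendix: proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem_global}]
Part 4 follows from Bernstein's inequality on a grid of quantiles, and from the fact that $f\ge c$ on a neighbourhood of $I$. This is where $a_{\max}>1$ is needed.

\emph{Step 1: a rate for $\hat f_n$.} We use the standard inequality for convex models, see \cite{vdG}. Let $\delta=\epsilon_n^2$. For large $C$, the complement of $\mathcal W=[-C\log n,y_+]$ has $P$-measure at most $n^{-2}$. So we may assume that all observations lie in $\mathcal W$.

By (\ref{eq_kprime}), the densities $k*\dd G$ are bounded in the Sobolev space $W^{4/3,1}$. On a unit interval, a ball of this space has metric entropy $O(\delta^{-3/4})$ in the supremum norm \cite{BS}. So there is a set of at most $\exp(Cn\delta\log n)$ such densities that approximates all of them within $\delta$ on $\mathcal W$.

For a density $g$ put $m_g=(g-f)/(g+f)$ and $\mathsf d(g)^2=\int(g-f)^2/(g+f)$. Then $Pm_g=-\frac12\mathsf d(g)^2$ and $Pm_g^2\le\mathsf d(g)^2$. By Bernstein's inequality, with probability tending to one, every $g$ in the net satisfies
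\begin{equation}
\PP_nm_g\le-\tfrac14\mathsf d(g)^2+C\delta\log n.\label{eq_bernstein}
\end{equation}
Likewise, the function $v=\min(1,\delta/f)$ satisfies $Pv+\PP_nv\prec\delta$.

Move the mass of $F$ to the nearest observations, and call the resulting mixture density $f_n$. By part 4, $f_n-f\prec1/n$. By (\ref{eq_kkt}), $\PP_n(f_n/\hat f_n)\le1$. Jensen's inequality then gives
\[\PP_n\frac{\hat f_n-f_n}{\hat f_n+f_n}\ge0.\]
Let $g$ be the element of the net closest to $\hat f_n$. On $\mathcal W$, both the last integrand and $m_{\hat f_n}$ differ from $m_g$ by at most $Cv$. So (\ref{eq_bernstein}) gives $\mathsf d(g)^2\prec\delta$, and then $\mathsf d(\hat f_n)^2\prec\delta$. In particular
\begin{equation}
\|u_n\|_1+\|u_n\|_2\prec\epsilon_n.\label{eq_hellinger}
\end{equation}
For a fixed constant $C_0$, the functions $\min(C_0,f/\hat f_n)$ and $\min(C_0,f/g)$ also differ by at most $Cv$ on $\mathcal W$. Hoeffding's inequality, applied over the net and a grid of quantiles, gives
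\begin{equation}
\sup_y\Big|\int_{-\infty}^y\min(C_0,f/\hat f_n)\,\dd\Xi_n\Big|\prec\epsilon_n.\label{eq_weighted}
\end{equation}

\emph{Step 2: inversion.} Fix a smooth compactly supported function $\chi:\RR\to[0,1]$ that equals $1$ on $I$. We claim that for every distribution function $G$, the measure $\mu=\dd(G-F)$ satisfies
\begin{equation}
\|\chi\mu\|_{H^{-3/2}}+\int(1-\chi)\,\dd\mu\le C\big(\|k*\mu\|_1+\|k*\mu\|_2\big).\label{eq_inversion}
\end{equation}
Note that $(1-\chi)\mu$ is a positive measure.

Let $\nu$ be a real measure carried by the support of $\chi$. Define $v$ by $\widehat v=\beta\widehat\nu$, where $\beta$ is smooth, vanishes for $\xi\le1$ and equals $\xi^{-3/2}$ for $\xi\ge2$. The convolution kernel of $\beta$ is smooth and rapidly decreasing away from zero. So the part of $v$ at distance more than $1$ from the support of $\chi$ has $L^2$-norm at most $C\|\nu\|_{H^{-2}}$. Apply (\ref{eq_triangular}) to the remaining part and use the cusp condition. This gives
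\begin{equation}
\|\nu\|_{H^{-3/2}}\le C\|k*\nu\|_2+C\|\nu\|_{H^{-3/2-\alpha}}.\label{eq_elliptic}
\end{equation}

Suppose that (\ref{eq_inversion}) fails. After normalization we get measures $\mu_l$ for which its left side equals $1$ and its right side tends to $0$. Write $\nu_l=\chi\mu_l$ and $\pi_l=(1-\chi)\mu_l\ge0$. Outside a bounded set $|k*\nu_l|\le Ck$. Since $\|k*\mu_l\|_1\to0$, the measures with densities $k*\pi_l$ are tight, and hence so are the $\pi_l$.

Along a subsequence, $\pi_l$ converges weakly and $\nu_l$ converges in $H^{-3/2-\alpha}$. The limit $\mu$ of $\mu_l$ satisfies $\widehat k\,\widehat\mu=0$. As $\widehat k$ is real analytic and $\widehat\mu$ is continuous, $\mu=0$. So the total mass of $\pi_l$ tends to zero. Then $\|k*\nu_l\|_2\to0$, and (\ref{eq_elliptic}) gives $\|\nu_l\|_{H^{-3/2}}\to0$. This contradicts the normalization.

\emph{Step 3: conclusions.} The first bound in part 1 follows from (\ref{eq_hellinger}) and (\ref{eq_inversion}). For the second, the test function is a primitive of $e^{-x}\mathbf 1_{[s,t]}$. Mollifying it at scale $1/n$ changes it by $O(1/n)$ and makes its local $H^{3/2}$-norm $O(\sqrt{\log n})$, so (\ref{eq_inversion}) applies again.

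For part 2, take smooth step functions of width $r$. By monotonicity $V_n\prec r+\epsilon_nr^{-2}$, and we choose $r=\epsilon_n^{1/3}$. Outside $I$ the term $r$ is absent, and we choose $r=\varrho$. The bound on $u_n=k'*V_n$ follows.

On a left half-line $\hat f_n\ge ck\ge cf$, because $\hat F_n$ gives mass at least $1/2$ to $I$. Together with part 2, this shows that $f/\hat f_n\le C_0$ on $(-\infty,y_+-\varrho]$, for a constant $C_0$. By (\ref{eq_hellinger}) and (\ref{eq_weighted}), $\int_{-\infty}^yf\,\dd\rho_n\prec\epsilon_n$ on this half-line. Part 3 follows by integration by parts on $\mathcal W$. To the left of $\mathcal W$ we have $\dd\rho_n=\dd y$, and that region contributes $\prec n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_kernel}]
For $j\ge1$ the cusp condition gives
\[(k_j*e_\eta^s)(a_j+t)=\bar c_je_\eta^{s-3/2}(t)+v_j(t),\qquad v_j(t)=\int_0^\infty\xi^s\,\overline{r_j(\xi)}\,e^{-\xi(\eta+it)}\dd\xi.\]
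By (\ref{eq_symbol}), $|v_j^{(l)}(t)|\le C_l(\eta+|t|)^{1/2-s+\alpha-l}$ for all $l$. Put $\omega_j^s=\zeta(\cdot/\varrho)v_j$. For $s=3$, both $v_j$ and $e_\eta^{3/2}$ are integrable, and their Fourier transforms vanish at zero. So their integrals are zero, and the integrals of their cut-off versions are $\prec1$.

The remainder $\omega_0^s$ consists of three kinds of terms. The first are the functions $(1-\zeta(\cdot/\varrho))(\bar c_je_\eta^{s-3/2}+v_j)$, shifted by $a_j$. The second are the convolutions $-k_j*(e_\eta^s-\tilde e_\eta^s)$. All derivatives of these two kinds of terms are $\prec1$.

The third term is $k_0*\tilde e_\eta^s$. A fourfold primitive of $e_\eta^s$ is locally integrable, uniformly in $\eta$. So $\int\phi\,\tilde e_\eta^s\prec\|\phi\|_{C^4[-\varrho,\varrho]}$, and the third term and its derivatives are $\prec1$ as well. On a left half-line $\omega_0^s=k*\tilde e_\eta^s$, and the same estimate with $|k^{(l)}|\le C_lk$ gives the bound $\prec k$. Finally, $\omega_0^s$ vanishes on $[a_*+\varrho,\infty)$ because all other terms in the identity do.
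\end{proof}

\end{document}
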